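# A log² N law for the entanglement of observed qubits with graphon interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ qubits with mean-field exchange interaction, each subject to a perfectly efficient continuous measurement of $\sigma_z$, without feedback. The edges of the interaction graph are drawn independently, with probabilities converging in $L^2$ to a graphon $\mathrm W$. For homodyne detection of any strength, connected graphs and identical pure initial states, we prove that the long-time entanglement entropy across a cut is $(c+o(1))\log^2N$. The constant $c$ is explicit and proportional to the integral of $\mathrm W(1-\mathrm W)$ over the cut. If the probabilities are used as deterministic weights instead, the graphon limit is the same but the entropy is $o(\log^2N)$.

## I. Introduction

Mean-field theory replaces a large system of observed quantum particles by independent filters. The homogeneous theory is due to Kolokoltsov [2]. Chalal, Amini, Guo and Amini [1] introduced its graphon version. They build the couplings from a step kernel in two ways, as deterministic weights or as Bernoulli edges, and associate the same limit system with both. Propagation of chaos was later proved for blockwise interactions [3] and beyond pure states [4], and Kar [5] obtained a central limit theorem. These results concern a fixed time horizon.

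Less is known about the entanglement that this approximation discards. Spin systems on Erdős–Rényi and complete graphs have the same limiting free energy [6]. For couplings of size $1/N$, gapped ground states have entanglement entropy $O(\log N)$ [7], and many weakly squeezed modes can produce this order [8]. Monitored long-range systems have been studied by spin-wave approximation and simulation [9].

We ask how much entanglement survives when the observation goes on indefinitely, and whether the two constructions of [1] give the same answer. We treat the qubit model of [1, Section V] without feedback, with measurement operator $\sqrt\kappa\,\sigma_z$, efficiency one, and kernels converging in $L^2$.

Suppose that the Bernoulli graph is connected and that all qubits start in the same pure state, with spin-up probability $\nu$. We prove that under homodyne detection, as $t\to\infty$ and then $N\to\infty$, the first $bN$ qubits have entropy

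$$
S=\Big(\frac{\nu(1-\nu)}{16\kappa^2}\int_0^b\!\!\int_b^1\mathrm W(1-\mathrm W)+o(1)\Big)\log^2N \tag{1}
$$

in $L^1$. This holds for every $\kappa>0$, so the order of growth does not change with the measurement strength. Deterministic weights give $o(\log^2N)$, and $O(\log N\log\log N)$ if they have bounded rank. We also determine the growth on times of order $\log N$, starting from independent basis states, provided they are identically distributed or $\kappa>1/2$. On this scale it saturates under homodyne detection and stays linear under photon counting. We know of no earlier proof or prediction of (1). A squared logarithm was predicted for monitored free fermion chains in [10], by a different mechanism.

The picture behind (1) is the following. Spin exchanges cross the cut at a rate of order one, and each end of a new exchange is spread over about $N$ sites. After a time $a$, the records leave about $Ne^{-8\kappa a}$ candidates, until the position freezes as in the random energy model [11]. An exchange due to the random part of the couplings therefore carries entropy $(\log N-8\kappa a)_+$, and we integrate over $a$.

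As in [5], our proof includes the records in the one-particle Hilbert space. We then use a Bogoliubov approximation in the spirit of [12], [13]. To reach infinite time we estimate the purification of a mixed initial state, a quantity whose link with entanglement was emphasized in [14].

Section II collects preliminaries and Section III describes the model. Section IV contains the theorems and their proofs. Section V applies them to an example, and Section VI lists open questions.

### A. Notations

We write $\ell=\log N$, and all estimates are for large $N$. Positive constants $C,c$ do not depend on $N$ or on time. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_1$ and $\|\cdot\|_2$. A vector in a tensor product of two spaces is identified with a matrix, whose rank is its Schmidt rank. The basis $|\pm1\rangle$ diagonalizes $\sigma_z$, and $\sigma^\pm$ are the raising and lowering operators.

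## II. Generalities about graphons and entanglement

**Definition 1 (Couplings).** Let $w=w^N$ be symmetric $N\times N$ matrices with entries in $[0,1]$ and zero diagonal, whose step kernels converge in $L^2([0,1]^2)$ to $\mathrm W$. The symmetric couplings are

- *deterministic* if $\xi_{pq}=w_{pq}$;
- *Bernoulli* if the $\xi_{pq}$, $p<q$, are independent Bernoulli variables with means $w_{pq}$.

Fix $b\in(0,1)$ and $B=\{p:p\le bN\}$. Put $J=\xi/N$, and let $D$ be the $B\times B^c$ block of $(\xi-w)/N$.

**Lemma 1.** *Almost surely, for large $N$ and all $m\geq1$, every submatrix of $D$ with at most $m$ rows and $m$ columns has operator norm at most $6\sqrt{m\ell}/N$. Moreover, $w/N$ is the sum of a matrix of rank at most $\ell$ and a matrix of Hilbert–Schmidt norm $o(1)$.*

*Proof.* For real unit vectors $y,y'$, Hoeffding's inequality gives $\mathbb P(N|y^TDy'|>3\sqrt{m\ell})\le2N^{-18m}$. Take a union bound over at most $N^{2m}$ pairs of supports and $9^{2m}$ pairs of points of $1/4$-nets, and apply the Borel–Cantelli lemma. The second claim follows from the $L^2$ convergence, since the singular values of $\mathrm W$ are square summable. ∎

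In the Bernoulli case, all results hold for almost every sequence of graphs. From now on, expectations are taken with the graph fixed.

**Definition 2 (Entropy and spectrum).** For a state $\rho$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and a number $\Sigma\geq0$, set

$$
S(\rho)=-\sum_j\lambda_j\log\lambda_j,\qquad
\Delta^\pm_\Sigma(\rho)=\sum_j\lambda_j(\log j-\Sigma)_\pm,\qquad
\Delta_\Sigma=\Delta^+_\Sigma+\Delta^-_\Sigma .
$$

We write $\rho^B$ for the marginal on $B$. If $\rho$ is pure, $S(\rho^B)$ is its entanglement entropy.

**Lemma 2.** *The following hold for states of at most $N$ qubits.*

*(a) $0\le S(\rho)-\sum_j\lambda_j\log j\le\log(N+1)$. Hence $S-\Sigma=\Delta_\Sigma^+-\Delta_\Sigma^-+O(\ell)$.*

*(b) $\Delta^+_\Sigma$ is concave and $\Delta^-_\Sigma$ is convex. If $\mathsf n$ is the Hamming distance to a given configuration, viewed as a diagonal operator, then $\sum_j\lambda_j\log^2j\le C\ell^2\operatorname{tr}(\rho\,\mathsf n^2)$.*

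*(c) If $\rho$ is a random pure state with mean $\varrho$, then $0\le S(\varrho^B)-\mathbb ES(\rho^B)\le S(\varrho)$.*

*Proof.* For (a), use $\lambda_j\le1/j$, and Gibbs' inequality with weights proportional to $1/j$.

For (b), Ky Fan's principle says that, for nondecreasing $g$, the sum $\sum_j\lambda_jg(j)$ is the minimum of $\sum_jg(j)\langle e_j,\rho e_j\rangle$ over orthonormal bases. This gives the concavity and the convexity. Ordering the configurations by $\mathsf n$ gives $j\le(N+1)^{\mathsf n}$, and hence the last bound.

In (c), the middle term is the mean relative entropy of $\rho^B$ with respect to $\varrho^B$. By monotonicity it is at most that of $\rho$ with respect to $\varrho$, which equals $S(\varrho)$. ∎

## III. Interacting observed qubits

The Hamiltonian is

$$
\mathbf H=\sum_{p\ne q}J_{pq}\,\sigma_p^+\sigma_q^- .
$$

The model of [1] also contains $\sum_p\sigma^z_p$. We omit this term, since it commutes with the dynamics and generates a product unitary. Fix $\kappa>0$; in [1], $\kappa=1$.

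*a) Homodyne detection.* The records are $dY^p_t=dW^p_t+2\sqrt\kappa\operatorname{tr}(\sigma^z_p\rho_t)\,dt$, and

$$
d\rho_t=-i[\mathbf H,\rho_t]dt+\kappa\sum_p(\sigma_p^z\rho_t\sigma_p^z-\rho_t)dt
+\sqrt\kappa\sum_p\big(\{\sigma_p^z,\rho_t\}-2\operatorname{tr}(\sigma_p^z\rho_t)\rho_t\big)dW^p_t .
$$

*b) Photon counting.* The records $Y^p$ are independent Poisson processes of rate $\kappa$, and

$$
d\rho_t=-i[\mathbf H,\rho_t]dt+\sum_p(\sigma_p^z\rho_{t-}\sigma_p^z-\rho_{t-})\,dY^p_t .
$$

We use the linear form of these equations, see [15]. Under a reference law $\mathbb Q$, let the $Y^p$ be independent Brownian motions, respectively Poisson processes of rate $\kappa$, independent of the initial unit vector $\psi_0$. Let

$$
d\psi=\big(-i\mathbf H-\tfrac{N\kappa}2\big)\psi\,dt+\sqrt\kappa\sum_p\sigma^z_p\psi\,dY^p,
\quad\text{respectively}\quad
d\psi=-i\mathbf H\psi\,dt+\sum_p(\sigma_p^z-1)\psi_-\,dY^p .
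$$

The physical law up to time $t$ is $|\psi_t|^2\mathbb Q$, and $\rho_t$ is the projection onto $\psi_t$. We write $\mathbb E$ for the physical expectation.

**Definition 3 (Configuration start).** Let $\nu:[0,1]\to[0,1]$ be piecewise continuous. The configuration start is $\psi_0=\bigotimes_p|\alpha_p\rangle$, where the $\alpha_p\in\{\pm1\}$ are independent and $\mathbb P(\alpha_p=1)=\nu_p:=\nu(p/N)$.

Put $v=0$ for deterministic couplings. For Bernoulli couplings put

$$
v=\int_0^b\!\!\int_b^1[\mathrm W(1-\mathrm W)](u,u')\,\big(\nu(u)+\nu(u')-2\nu(u)\nu(u')\big)\,du'\,du .
$$

By Hoeffding's inequality, almost surely,

$$
\sum_{p\in B,\,q\notin B}D_{pq}^2\,\mathbb P(\alpha_p\ne\alpha_q)\longrightarrow v. \tag{2}
$$

Finally, let $\beta=8\kappa$ for homodyne detection and $\beta=0$ for photon counting, and define

$$
\Sigma_t=\frac v{2\kappa}\int_0^t(\ell-\beta a)_+\,da .
$$

## IV. Entanglement laws

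### A. Gaussian approximation

In this subsection we use the configuration start. We fix $\tau>0$ and $t\le\tau\ell$, and assume that $\nu$ is constant or $\kappa>1/2$. With $Z=\operatorname{diag}(2\nu_p-1)$, either $ZJ$ is symmetric or $\|ZJ\|_{\rm op}\le1<2\kappa$. In both cases,

$$
\int_0^\infty\|e^{(iZJ-2\kappa)s}\|_{\rm op}\,ds\le C. \tag{3}
$$

*a) Interaction picture.* Without interaction, qubit $p$ evolves by

$$
U^p_{t,s}=e^{\sqrt\kappa\,\sigma_z(Y^p_t-Y^p_s)-\kappa(t-s)},\quad\text{respectively}\quad U^p_{t,s}=\sigma_z^{\,Y^p_t-Y^p_s}.
$$

Under $\mathbb Q$, multiplication by $U^p_{t,s}$ is an isometry from the $\mathbb C^2$-valued $L^2$ functions of $(\alpha_p,Y^p_{[0,s]})$ into those of $\omega_p:=(\alpha_p,Y^p_{[0,t]})$. Set $O_p(s)=U^p_{t,s}\sigma^-(U^p_{t,s})^*$, where $*$ denotes the adjoint of this isometry. By variation of constants, $\Phi_s=(\bigotimes_pU^p_{t,s})\psi_s$ solves

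$$
i\partial_s\Phi_s=V_s\Phi_s,\qquad V_s=\sum_{p\ne q}J_{pq}O_p^*(s)O_q(s).
$$

The operator $V_s$ is bounded and self-adjoint.

We now divide the $p$-th factor by $u_p=\langle\alpha_p|U^p_{t,0}|\alpha_p\rangle$ and multiply its measure by $u_p^2$. This unitary change replaces $\mathbb Q$ by the product law $\mathbb P_0$ of the noninteracting system. Call the new one-particle spaces $\mathcal K_p$, and let $\Psi\in\bigotimes_p\mathcal K_p$ be the image of $\Phi_t=\psi_t$. The physical law is $|\Psi(\omega)|^2\mathbb P_0$.

The initial vector becomes $\bigotimes_p\varphi_p$, with $\varphi_p=|\alpha_p\rangle$. Moreover,

$$
O_p(s)\varphi_p=x_p^+(s),\qquad O^*_p(s)\varphi_p=x_p^-(s),\qquad
x_p^\pm(s)=1_{\{\alpha_p=\pm1\}}\,\chi_p(s)\,|-\alpha_p\rangle ,
$$

where $\chi_p(s)=e^{-2\sqrt\kappa\alpha_p(Y^p_t-Y^p_s)}$, respectively $(-1)^{Y^p_t-Y^p_s}$. Under $\mathbb P_0$, the process $\chi_p$ is independent of $\alpha_p$, and

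$$
\mathbb E_0[\chi_p(s)\chi_p(r)]=e^{-2\kappa|s-r|}. \tag{4}
$$

*b) Bosons.* Let $\mathfrak h=\bigoplus_p\varphi_p^\perp$. Consider its bosonic Fock space, with vacuum $\Omega$ and number operator $\mathcal N$. We identify $\bigotimes_p\mathcal K_p$ with the subspace having at most one boson per site, and denote by $\Pi$ the projection onto it.

A *kernel* is a symmetric tensor $K\in\mathfrak h\otimes\mathfrak h$, also viewed as an operator. Put $b^*(K)=\frac12\sum_{i,j}K_{ij}a_i^*a_j^*$. Then

$$
\|b^*(K)\Theta\|\le\|K\|_2\,\|(\mathcal N+2)\Theta\|. \tag{5}
$$

We approximate $V_s$ by

$$
\mathbb V_s=\sum_{p\ne q}J_{pq}c_p^*(s)c_q(s),\qquad c_p(s)=a^*(x_p^+(s))+a(x_p^-(s)).
$$

This operator has the form $b^*(k_s)+b^*(k_s)^*+d\Gamma(h_s)$. The coefficients $k_s,h_s$ are continuous in Hilbert–Schmidt norm, and bounded in that norm because $\|J\|_2\le1$.

We use three standard facts about such Hamiltonians, see [16] and [13].

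- The propagator $\mathcal U_s$ acts linearly on creation and annihilation operators, according to the Heisenberg equation. One has $G_s:=\mathcal U_s\Omega=\gamma_se^{b^*(K_s)}\Omega$, with $|\gamma_s|\le1$, $\|K_s\|_{\rm op}<1$, $K_0=0$ and
$$
i\dot K=k+hK+Kh^T+K\bar kK. \tag{6}
$$
- If $\|K\|_{\rm op}<1$, then
$$
\mathcal L(K):=\log\|e^{b^*(K)}\Omega\|^2=\sum_{n\ge1}\frac{\operatorname{tr}(K^*K)^n}{2n},
$$
and the normalized vector has one-particle density matrix $KK^*(1-KK^*)^{-1}$.
- For each $n\in\mathbb N$, both $\mathcal U_s$ and $\mathcal U_s^*$ increase the norm $\|(\mathcal N+1)^n\,\cdot\,\|$ by a factor at most $C_n(1+\langle G_s,\mathcal NG_s\rangle)^n$.

By (4), the maps $\mathbf x^\pm g=\sum_p\int_0^tg_p(s)x_p^\pm(s)\,ds$ from $L^2([0,t];\mathbb C^N)$ to $\mathfrak h$ have norm at most $\kappa^{-1/2}$. For a symmetric matrix $X$ with zero diagonal, define

$$
\mathsf K[X]_{pq}=-iX_{pq}\int_0^t\big(x_p^+\otimes x_q^-+x_p^-\otimes x_q^+\big)(s)\,ds .
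$$

The bound on $\mathbf x^\pm$, formula (4) and the triangle inequality give, in this order,

$$
\|\mathsf K[X]\|_{\rm op}\le C\|X\|_{\rm op},\quad
\|\mathsf K[X]\|_2\le C\sqrt\ell\,\|X\|_2,\quad
\|\mathsf K[X]\|_1\le C\ell\,\|X\|_1. \tag{7}
$$

Matrices on $B\times B^c$ are extended symmetrically, with zero diagonal blocks.

**Lemma 3.** *There is $\vartheta<1$, independent of $N$ and $t$, such that $\|K_s\|_{\rm op}\le\vartheta$ for $s\le t$. For every orthogonal projection $P=\bigoplus_pP_p$ on $\mathfrak h$,*

$$
\|PK_s\|_2^2\le\langle G_s,d\Gamma(P)G_s\rangle\le C\ell\sup_{p,r,\pm}\|Px_p^\pm(r)\|^2. \tag{8}
$$

*Moreover, $K_t=\mathsf K[J]+R$ with $\|R\|_1\le C\ell^2$.*

*Proof.* We have $[c_p(s),c_q(r)]=0$ and $[c_p(s),c_q^*(r)]=-Z_{pq}e^{-2\kappa|s-r|}$. Thus $\hat c(s)=\mathcal U_s^*c(s)\mathcal U_s$ satisfies

$$
\hat c(s)=c(s)+i\int_0^se^{-2\kappa(s-r)}ZJ\hat c(r)\,dr
=c(s)+i\int_0^se^{(iZJ-2\kappa)(s-r)}ZJc(r)\,dr .
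$$

For $f\in\mathfrak h$, put $f_p^\pm(r)=\langle f,x_p^\pm(r)\rangle$. The Heisenberg equation gives

$$
\mathcal U_s^*a(f)\,\mathcal U_s=a(f)-i\int_0^s\sum_p\big[(Jf^-)_p\hat c_p+(Jf^+)_p\hat c^*_p\big](r)\,dr .
$$

Apply this to $\Omega$. By (3), Young's inequality and the bound on $\mathbf x^\pm$,

$$
\|a(f)G_s\|^2\le C\sum_\pm\int_0^t|Jf^\pm(r)|^2dr .
$$

The right side is at most $C\|f\|^2$. So the one-particle density matrix is bounded, which gives $\vartheta$. Summing over an orthonormal basis of the range of $P$ turns $|Jf^\pm(r)|^2$ into $\sum_{p,q}J_{pq}^2\|Px_q^\pm(r)\|^2$. This proves (8).

In particular $\|K_s\|_2^2\le C\ell$. The last three terms of (6) each contain two Hilbert–Schmidt factors, so their trace norms are at most $C\sqrt\ell$. Since $-i\int_0^tk_s\,ds=\mathsf K[J]$, the last claim follows. ∎

Write $K=K_t$, $G=G_t$ and $\gamma=\gamma_t$. For fixed $r\in(1,1/\vartheta)$ we have $\|r^{\mathcal N/2}G\|^2=e^{\mathcal L(rK)-\mathcal L(K)}\le e^{C\ell}$. Hence there is a constant $M$ such that

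$$
\|1_{\{\mathcal N>M\ell\}}G\|\le N^{-1},\qquad\|(\mathcal N+2)G\|\le C\ell. \tag{9}
$$

**Lemma 4.** *We have $\|\Psi-\Pi G\|\le\ell^CN^{-1/2}$ and $\|\mathcal N\Psi\|\le\ell^C$.*

*Proof.* Put $\mathcal E_s=\Pi\mathbb V_s-V_s\Pi$. We first show that

$$
\|\mathcal E_s\Theta\|\le CN^{-1/2}\|(\mathcal N+1)^{3/2}\Theta\|. \tag{10}
$$

Write $\Pi=\bigotimes_p\Pi_p$, and extend $O_p$ by zero to multiply occupied states. The operators $\Pi_pc_p-O_p$ and $\Pi_pc_p^*-O_p^*$ are bounded by a constant. They and their adjoints annihilate the vacuum of site $p$. Therefore $\mathcal E_s$ is a sum of two operators $\Pi\sum_{p\ne q}J_{pq}T_pT'_q$, where $T_p$ has these properties and $T'_q$ is bounded with zero vacuum expectation.

Decompose $\Theta=\sum_F\Theta_F$ according to the set $F$ of occupied sites. The part in which $T'_q$ fills an empty site has squared norm at most

$$
\frac C{N^2}\sum_F|F|^3\sum_{q\in F}\|\Theta_{F\setminus q}\|^2\le\frac CN\sum_F(|F|+1)^3\|\Theta_F\|^2 .
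$$

The part in which $T_q'$ empties a site is the adjoint of such an operator. The remaining part preserves $F$ and is bounded there by $C|F|^2/N\le C|F|^{3/2}N^{-1/2}$. This proves (10).

Now let $G^1_s=i\int_0^s\mathcal U_s\mathcal U_r^*\mathcal E_rG_r\,dr$. The operator $\mathcal E_r$ changes $\mathcal N$ by at most two. So (8), (10) and the moment bound for $\mathcal U$ give $\|(\mathcal N+1)^2G_s^1\|\le\ell^CN^{-1/2}$. Furthermore,

$$
(i\partial_s-V_s)\,\Pi(G_s+G^1_s)=\mathcal E_sG^1_s .
$$

Hence $\|\Psi-\Pi(G+G^1_t)\|\le\ell^C/N$. Both claims follow, because $\mathcal N\le N$ on the range of $\Pi$. ∎

*c) Conditioning on the records.* Let $\mathfrak f\subset\mathfrak h$ be spanned by the *flips* $g(\omega_p)|-\alpha_p\rangle$, with $g$ scalar. By (8), $K$ is supported in $\mathfrak f$. A kernel on $\mathfrak f$ is a family of scalar functions $K_{pq}(\omega_p,\omega_q)$.

Write $\prod_{p\in F}\zeta_p$ for the configuration $\alpha$ with the spins in $F$ reversed, and impose $\zeta_p^2=0$. For kernels on $\mathfrak f$,

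$$
\big(\Pi\,b^*(K^1)\cdots b^*(K^n)\Omega\big)(\omega)=\prod_{i=1}^n\Big(\sum_{p<q}K^i_{pq}(\omega_p,\omega_q)\zeta_p\zeta_q\Big). \tag{11}
$$

### B. Growth and saturation

**Theorem 1 (Growth: diffusive and jump).** *Consider either construction of the couplings and either detection, with the configuration start. Assume that $\nu$ is constant or $\kappa>1/2$. Then, for every $\tau>0$,*

$$
\sup_{t\le\tau\ell}\mathbb E\,\Delta_{\Sigma_t}(\rho_t^B)=o(\ell^2),\qquad
\sup_{t\le\tau\ell}\mathbb E\,|S(\rho^B_t)-\Sigma_t|=o(\ell^2).
$$

*Proof.* By Lemma 2(a) it suffices to prove the first estimate. Fix $\varepsilon\in(0,1)$. Below, $c$ may depend on $\varepsilon$ but $C$ does not. All bounds are uniform in $t\le\tau\ell$.

*Step 1: candidates of a given age.* For integers $0\le j\le t$, set

$$
I_j=\{s\in[0,t]:j\le t-s<j+1\},\qquad\theta_j=\lceil(\ell-\beta j)_+\rceil,
$$
$$
A_j=\{p:\chi_p(t-j)^2\ge e^{\beta j}N^{-\varepsilon}\}.
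$$

For $s\in I_j$, put $\theta(s)=\theta_j$ and

$$
\tilde\chi_p(s)=\chi_p(s)\,1\{p\in A_j,\ \chi_p(s)^2\le e^{\beta j}N^\varepsilon\}.
$$

For counting, $\tilde\chi=\chi$. For homodyne detection, under the law $\chi_p(s)^2\mathbb P_0$, the process $a\mapsto\log\chi_p(t-a)^2$ on $[0,t-s]$ is a Brownian motion with drift $\beta$ and variance $2\beta a$. The Gaussian tail bound gives

$$
\mathbb E_0|\chi_p(s)-\tilde\chi_p(s)|^2\le N^{-c}. \tag{12}
$$

Let $\mathcal G$ be the event that $|A_j|\le m_j:=e^{\theta_j}N^{2\varepsilon}$ for all $j$. By (4) and Markov's inequality, $\mathbb E_0|A_j|\le m_jN^{-\varepsilon}$. The coefficient of $\prod_{p\in F}\zeta_p$ in (11) depends only on $(\omega_p)_{p\in F}$, and different $F$ are orthogonal for each $\omega$. Therefore

$$
\|1_{\mathcal G^c}\Pi1_{\{\mathcal N\le M\ell\}}G\|^2\le\sum_j\mathbb P_0(|A_j|>m_j-M\ell)\le N^{-c}. \tag{13}
$$

*Step 2: splitting the kernel.* For $p\in B$ and $q\notin B$, define

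$$
(\Gamma_j)_{pq}=-iD_{pq}1_{\{\alpha_p\ne\alpha_q\}}\int_{I_j}\tilde\chi_p(s)\tilde\chi_q(s)\,ds .
$$

Let $K^{\rm side}$ be the part of $K$ with both indices on the same side of the cut. We claim that

$$
K=K^{\rm side}+K^{\rm low}+K^{\rm small}+\sum_j\Gamma_j ,
$$

where $K^{\rm low}$ and $K^{\rm small}$ are kernels on $\mathfrak f$ supported on the cut, and

$$
\operatorname{rank}K^{\rm low}+\|K^{\rm low}\|_1\le\ell^C,\qquad
\|K^{\rm small}\|_{\rm op}=o(1),\qquad\|K^{\rm small}\|_2=o(\sqrt\ell).
$$

Indeed, by Lemma 1 the cut block of $J$ is $X^0+X^1+D$, with $\|X^0\|_1\le C\sqrt\ell$ and $\|X^1\|_2=o(1)$. The cut block of $\mathsf K[X^0]+R$ has trace norm at most $C\ell^2$. Let $K^{\rm low}$ retain its singular values above $\ell^{-3}$. Put the rest into $K^{\rm small}$, together with $\mathsf K[X^1]$ and $\mathsf K[D]-\sum_j\Gamma_j$. The bounds follow from (7) and (12).

*Step 3: the typical terms.* For $|\operatorname{Re}z|\le1/\ell$ and $\operatorname{Re}z'\le1$, set

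$$
\Gamma(z)=\sum_je^{z\theta_j}\Gamma_j,\qquad K'=K^{\rm side}+K^{\rm low},\qquad
K(z,z')=K'+\Gamma(z)+e^{z'}K^{\rm small}.
$$

By Lemma 1, $\|\Gamma(z)\|_{\rm op}\le C\ell\|D\|_{\rm op}\le\ell^CN^{-1/2}$. With $x=\operatorname{Re}z$, formulas (2), (4) and (12) give

$$
\tfrac12\|\Gamma(z)\|_2^2=v\int_0^t\!\!\int_0^te^{\bar z\theta(s)+z\theta(r)}e^{-4\kappa|s-r|}\,ds\,dr+o(\ell)
\le\frac v{2\kappa}\int_0^te^{2x\theta(s)}ds+o(\ell).
$$

At $z=0$ the last inequality is an equality up to $o(\ell)$.

All the kernels $K'$ and $K(z,z')$ thus have operator norm at most $\vartheta+o(1)$ and Hilbert–Schmidt norm $O(\sqrt\ell)$. Removing $e^{z'}K^{\rm small}$ changes $\mathcal L$ by at most $C\sqrt\ell\,\|K^{\rm small}\|_2=o(\ell)$. Removing $\Gamma(z)$ changes the sum of the terms $n\ge2$ of $\mathcal L$ by at most $C\ell\|\Gamma(z)\|_{\rm op}=o(1)$. In the term $n=1$, the cross product is at most $\|K^{\rm low}\|_1\|\Gamma(z)\|_{\rm op}=o(1)$. Consequently,

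$$
\mathcal L(K(z,z'))=\mathcal L(K')+\tfrac12\|\Gamma(z)\|_2^2+o(\ell).
$$

Since $|\gamma|^2=e^{-\mathcal L(K(0,0))}$, we obtain

$$
\log\|\gamma e^{b^*(K(z,z'))}\Omega\|\le\frac v{4\kappa}\int_0^t(e^{2x\theta(s)}-1)\,ds+o(\ell)\le x\Sigma_t+Cx^2\ell^3+o(\ell).
$$

Expand this vector as a power series $\sum_{h,k\ge0}e^{zh+z'k}G_{h,k}$. Cauchy's estimate with $\operatorname{Re}z'=1$ gives

$$
\|G_{h,k}\|\le\exp\big(-x(h-\Sigma_t)-k+Cx^2\ell^3+o(\ell)\big),\qquad|x|\le1/\ell .
$$

Call $(h,k)$ *typical* if $|h-\Sigma_t|\le\varepsilon\ell^2$ and $k\le\varepsilon\ell$. When the first condition fails, take $x=\pm\delta\varepsilon/\ell$ with a small constant $\delta$. When only the second fails, take $x=0$. This shows that the atypical terms have total norm at most $N^{-c}$. Together with Lemma 4, (9) and (13), it yields

$$
\|\Psi-G'\|\le N^{-c},\qquad G':=1_{\mathcal G}\,\Pi\,1_{\{\mathcal N\le M\ell\}}\sum_{\rm typical}G_{h,k}. \tag{14}
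$$

The vector $G'$ is a sum of $e^{O(\ell)}$ products (11), restricted to $\mathcal G$, with coefficients of modulus at most one. Each product has at most $M\ell$ factors, of which at most $\varepsilon\ell$ equal $K^{\rm small}$. If $n_j$ factors equal $\Gamma_j$, then $|\sum_jn_j\theta_j-\Sigma_t|\le\varepsilon\ell^2$.

*Step 4: rank.* Schmidt rank is submultiplicative for products of polynomials. On $\mathcal G$, the factors $K^{\rm side}$, $K^{\rm low}$, $K^{\rm small}$ and $\Gamma_j$ have Schmidt rank at most $2$, $\ell^C$, $N$ and $m_j$, respectively. Hence

$$
\operatorname{rank}G'(\omega)\le e^{\Sigma_t+C\varepsilon\ell^2}. \tag{15}
$$

*Step 5: operator norm.* Suppose $\theta_j>0$. The matrix $\Gamma_j(\omega)$ is supported in $A_j\times A_j$, and $1_{\{\alpha_p\ne\alpha_q\}}=(1-\alpha_p\alpha_q)/2$. Lemma 1 therefore gives, on $\mathcal G$,

$$
\|\Gamma_j(\omega)\|_{\rm op}\le e^{\beta j}N^\varepsilon\,\frac{6\sqrt{m_j\ell}}N\le e^{-\theta_j/2}N^{3\varepsilon}.
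$$

On either side of the cut, the map $e_p\otimes\Theta\mapsto\zeta_p\Theta$ has norm at most $\sqrt{n+1}$ on polynomials of degree at most $n$. So multiplying such a polynomial by the factor $\Gamma_j$ multiplies its operator norm by at most $(n+1)\|\Gamma_j(\omega)\|_{\rm op}$.

Use this for every factor $\Gamma_j$ with $\theta_j>0$. By (5), the product of all the other factors has $L^2(\mathbb P_0)$ norm at most $e^{C\ell\log\ell}$. We conclude that

$$
\mathbb E_0\|G'(\omega)\|_{\rm op}^2\le e^{-\Sigma_t+C\varepsilon\ell^2}. \tag{16}
$$

*Step 6: conclusion.* Let $\lambda_i$ be the eigenvalues of $\rho_t^B$. The squared singular values of $\Psi(\omega)$ are $|\Psi(\omega)|^2\lambda_i$. If $r$ is the right side of (15), then $\mathbb E\sum_{i>r}\lambda_i\le\|\Psi-G'\|^2$. For any $r'$,

$$
\mathbb E\sum_{i\le r'}\lambda_i\le2\|\Psi-G'\|^2+2r'\,\mathbb E_0\|G'(\omega)\|^2_{\rm op}.
$$

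By (14) and (16), for a suitable $C$, the indices with $|\log i-\Sigma_t|>C\varepsilon\ell^2$ have mean total weight at most $N^{-c}$.

The Hamming distance to $\alpha$ on $B$ commutes with $\mathcal N$ and is at most $\mathcal N$. Lemmas 2(b) and 4 then give $\mathbb E\sum_i\lambda_i\log^2i\le\ell^C$. By the Cauchy–Schwarz inequality, $\mathbb E\Delta_{\Sigma_t}(\rho_t^B)\le C\varepsilon\ell^2+o(1)$. As $\varepsilon$ is arbitrary, the proof is complete. ∎

### C. The long-time law

In this subsection the detection is homodyne, $\kappa>0$ is arbitrary and $\nu$ is constant. Set

$$
T=\frac{2\ell}\kappa,\qquad\bar\rho=\operatorname{diag}(\nu,1-\nu)^{\otimes N},\qquad\Sigma=\Sigma_T=\frac{v}{32\kappa^2}\,\ell^2 .
$$

For Bernoulli couplings, $\Sigma$ is the leading term of (1).

Write $\psi_T=\mathbf U(Y)\psi_0$. Suppose that the initial pure state is random, with mean $\bar\rho$. Then the record $Y$ on $[0,T]$ has law $\operatorname{tr}(\mathbf U\bar\rho\mathbf U^*)\mathbb Q$, and

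$$
\mathbb E[\rho_T\,|\,Y]=\varrho:=\frac{\mathbf U\bar\rho\,\mathbf U^*}{\operatorname{tr}(\mathbf U\bar\rho\,\mathbf U^*)}. \tag{17}
$$

Both depend on the initial law only through its mean. The next lemma shows that $\varrho$ has little entropy on the scale $\ell^2$.

**Lemma 5 (Purification).** $\mathbb ES(\varrho)\le C\ell\log\ell$.

*Proof.* Use the configuration start and Section IV-A with $t=T$. Regard $\alpha_p$ as the basis label of a reference qubit. Undoing the change of measure, $\Psi$ becomes the function

$$
Y\longmapsto\sum_\alpha\mathbb P(\alpha)^{1/2}\,|\alpha\rangle\otimes\mathbf U(Y)|\alpha\rangle
$$

in $L^2(\mathbb Q)$. For each $Y$ it is proportional to a purification of $\varrho$. We bound its entanglement between the references and the system.

*Step 1: reading the spins.* On $\mathcal K_p$, let $P^{\rm ini}$ impose that the reference spin equals the sign of $Y^p_{T/2}$. Let $P^{\rm fin}$ impose that the system spin equals the sign of $Y^p_T-Y^p_{T/2}$. These projections commute and preserve the flips.

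Under $|x_p^\pm(s)|^2\mathbb P_0$, the record has drift $2\sqrt\kappa\alpha_p$ before time $s$ and the opposite drift afterwards. A drift that is constant on a half interval is misread with probability at most $e^{-\kappa T}=N^{-2}$. Thus, up to an error $N^{-1}$ in norm:

- $P^{\rm ini}$ fixes $\varphi_p$, and fixes $x_p^\pm(s)$ for $s\ge T/2$;
- $P^{\rm fin}$ fixes $\varphi_p$, and fixes $x_p^\pm(s)$ for $s\le T/2$.

Let $P=(1-P^{\rm ini})(1-P^{\rm fin})$ on $\mathfrak f$. Then $\|Px_p^\pm(s)\|\le N^{-1}$ for all $s$. By (8) and the definition of $R$, we get $\|PR\|_2\le C\ell/N$.

Split the integral defining $\mathsf K[J]$ at $T/2$. Apply $P^{\rm fin}\otimes P^{\rm fin}$ to the early part and $P^{\rm ini}\otimes P^{\rm ini}$ to the late part, and call the results $K^{\rm fin}$ and $K^{\rm ini}$. With $\tilde R=(1-P)^{\otimes2}R$, the kernel $\tilde K=K^{\rm fin}+K^{\rm ini}+\tilde R$ satisfies $\|\tilde K-K\|_2\le C\ell/N$.

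Along the segment from $K$ to $\tilde K$, the value of $\mathcal L$ changes by $o(1)$ and the proof of (9) still applies. By (5), replacing $K$ by $\tilde K$ changes $G$ by at most $C\ell^2/N$. Let $G''$ be obtained from $\gamma\Pi1_{\{\mathcal N\le M\ell\}}e^{b^*(\tilde K)}\Omega$ by replacing $\varphi_p$ with $P^{\rm ini}P^{\rm fin}\varphi_p$ at every empty site. Different sets of flips remain orthogonal, so this last replacement costs $O(N^{-1/2})$. By Lemma 4 and (9),

$$
\|\Psi-G''\|\le N^{-c}.
$$

*Step 2: trace norm.* We have $1-P=P^{\rm fin}+P^{\rm ini}(1-P^{\rm fin})$. Hence $b^*(\tilde R)=\sum_ir_ia^*(f_i)a^*(g_i)$, with $\sum_i|r_i|\le C\ell^2$, where each unit vector $f_i,g_i$ lies in the range of $P^{\rm fin}$ or of $P^{\rm ini}$.

Expand the truncated exponential and use (5). We obtain a combination of products $\Theta_1\Theta_2$, in the sense of (11), whose coefficients have total modulus at most $e^{C\ell\log\ell}$. Here $\Theta_1,\Theta_2$ have norm at most one and are homogeneous of degrees $n_1,n_2$, with $n_1+n_2\le M\ell$. All flips of $\Theta_1$ lie in the range of $P^{\rm fin}$, and all flips of $\Theta_2$ in that of $P^{\rm ini}$.

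We separate the two factors by the random partition device of decoupling theory [17]. For a uniformly random set $A$ of sites,

$$
\Theta_1\Theta_2=2^{n_1+n_2}\,\mathbb E_A\big[\Theta_1|_A\otimes\Theta_2|_{A^c}\big],
$$

where $\Theta|_A\in\bigotimes_{p\in A}\mathcal K_p$ keeps the terms with all flips in $A$.

After the replacement of the $\varphi_p$, the record determines every system spin of $\Theta_1|_A$ and every reference spin of $\Theta_2|_{A^c}$. For each $Y$, their tensor product thus has rank at most one between references and system. Its $L^2$ norm is at most one. Therefore

$$
\mathbb E_{\mathbb Q}\|G''(Y)\|_1^2\le e^{C\ell\log\ell}.
$$

*Step 3: a moment bound.* The Hamming distance from the system to the configuration read from the record is $\mathsf n=\sum_p(1-P_p^{\rm fin})$. Let $Q_p$ project onto $\varphi_p^\perp$. Then $1-P_p^{\rm fin}\le2Q_p+2N^{-2}$. Taking tensor products over distinct sites gives $\mathsf n^2\le C(\mathcal N+1)^2$. By Lemmas 2(b) and 4, the eigenvalues $\mu_j$ of $\varrho$ satisfy $\mathbb E\sum_j\mu_j\log^2j\le\ell^C$.

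*Step 4: entropy.* For any matrix $X$, the squared singular values beyond the $r$-th sum to at most $\|X\|_1^2/r$. Steps 1 and 2 thus give $\mathbb E\sum_{j>r}\mu_j\le N^{-c}$ for some $r\le e^{C\ell\log\ell}$. By Step 3 and the Cauchy–Schwarz inequality, $\mathbb E\sum_j\mu_j\log j\le\log r+o(1)$. Lemma 2(a) finishes the proof. ∎

**Theorem 2 (Long-time law: diffusive).** *Consider either construction of the couplings, under homodyne detection with any $\kappa>0$.*

*(i) If the initial state is a random pure state with mean $\bar\rho$, then, uniformly in its law,*

$$
\sup_{t\ge T}\mathbb E\big[\Delta_\Sigma(\rho_t^B)+|S(\rho_t^B)-\Sigma|\big]=o(\log^2N).
$$

*(ii) Suppose that the graph with edges $\{\xi_{pq}>0\}$ is connected, and that $\psi_0=\phi^{\otimes N}$ with $|\langle1|\phi\rangle|^2=\nu$. Then*

$$
\limsup_{t\to\infty}\mathbb E\big[\Delta_\Sigma(\rho_t^B)+|S(\rho_t^B)-\Sigma|\big]=o(\log^2N).
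$$

*Proof.* (i) The state $\bar\rho$ is a function of the total spin, so $\mathbb E\rho_s=\bar\rho$ for all $s$. By the Markov property at time $t-T$, it suffices to treat $t=T$.

Let $\hat\rho$ be the state at time $T$ for the configuration start. By (17), both $\hat\rho$ and $\rho_T$ have conditional mean $\varrho$. Lemmas 2(c) and 5 give

$$
\mathbb ES(\rho_T^B)=\mathbb ES(\varrho^B)+O(\ell\log\ell)=\mathbb ES(\hat\rho^B)+O(\ell\log\ell). \tag{18}
$$

By Theorem 1, all three means equal $\Sigma+o(\ell^2)$. By Lemma 2(a), the means of $\Delta_\Sigma^+$ and $\Delta_\Sigma^-$ therefore differ by $o(\ell^2)$, for each of the three states.

Convexity and Theorem 1 give

$$
\mathbb E\Delta_\Sigma^-(\varrho^B)\le\mathbb E\Delta_\Sigma^-(\hat\rho^B)=o(\ell^2),
$$

and hence $\mathbb E\Delta_\Sigma^+(\varrho^B)=o(\ell^2)$. Concavity now gives

$$
\mathbb E\Delta^+_\Sigma(\rho_T^B)\le\mathbb E\Delta_\Sigma^+(\varrho^B)=o(\ell^2),
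$$

and hence $\mathbb E\Delta_\Sigma^-(\rho_T^B)=o(\ell^2)$. With Lemma 2(a), this proves (i).

(ii) Fix $N$. The mean $\mathbb E\rho_t$ evolves with generator

$$
X\longmapsto-i[\mathbf H,X]+\kappa\sum_p(\sigma_p^zX\sigma_p^z-X),
$$

which is dissipative for the Hilbert–Schmidt product. An eigenvector $X$ whose eigenvalue has zero real part must be diagonal. Then $[\mathbf H,X]$ has zero diagonal, so the eigenvalue is zero and $[\mathbf H,X]=0$. Thus $X$ is invariant under the exchange of spins along every edge. By connectedness it is a function of the total spin.

It follows that $\mathbb E\rho_t$ converges to the orthogonal projection of $\rho_0$ onto such functions. This projection is $\bar\rho$, since the initial number of up spins is binomial.

The set of pure states is compact, and every limit point of the law of $\rho_{t-T}$ has mean $\bar\rho$. By dominated convergence under $\mathbb Q$, the expectation of a continuous function of $\rho_T$ is continuous in the initial state. Applying (i) to the limit points proves (ii). ∎

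**Remark 1.** Suppose $v>0$ and fix $\varepsilon\in(0,1)$. The largest squared overlap of the state with a unit vector of Schmidt rank at most $r$ is $\sum_{j\le r}\lambda_j$. In the limits of Theorem 2, its mean tends to $0$ for $r=e^{(1-\varepsilon)\Sigma}$ and to $1$ for $r=e^{(1+\varepsilon)\Sigma}$. In particular, matrix product states of polynomial bond dimension, with the sites in label order, have vanishing overlap with the conditional state.

**Theorem 3 (Bounded rank: diffusive).** *In the setting of Theorem 2, suppose that the $B\times B^c$ block of $\xi$ has bounded rank. Then $\mathbb ES(\rho^B_t)\le C\log N\log\log N$ for all $t\ge T$ in case (i). In case (ii), the same bound holds for the upper limit as $t\to\infty$.*

*Proof.* By (18) and the reductions in the preceding proof, it suffices to treat the configuration start at time $T$. The cut block of $J$ has bounded trace norm. By (7) and Lemma 3, that of $K$ has trace norm at most $C\ell^2$.

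Insert its singular value decomposition into the exponential and use (5). Then $\Pi1_{\{\mathcal N\le M\ell\}}G$ is a combination of vectors $\Theta_B\otimes\Theta_{B^c}$ of norm at most one, with coefficients of total modulus at most $e^{C\ell\log\ell}$. The same bound therefore holds for the $L^2(\mathbb P_0)$ norm of its trace norm across the cut. This vector is within $N^{-c}$ of $\Psi$. We conclude as in Step 4 of Lemma 5, using the moment bound from Step 6 of Theorem 1. ∎

## V. Example

Take $\kappa=1$ and $b=1/2$. Let $\mathrm W=w_0\in(0,1)$ between the two halves of $[0,1]$, and $\mathrm W=0$ within each half, with the corresponding block matrices $w^N$. This is a diluted version of the two-class example of [1].

Start from the target of the feedback used there, with one class up and the other down, and switch the feedback off. For Bernoulli edges, $v=w_0(1-w_0)/4$. Theorem 1 gives, in $L^1$,

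$$
\frac{S(\rho^B_{\tau\log N})}{\log^2N}\longrightarrow\frac{w_0(1-w_0)}8\times
\begin{cases}
\tau-4\tau^2,&\text{homodyne, }\tau\le1/8,\\
1/16,&\text{homodyne, }\tau\ge1/8,\\
\tau,&\text{counting.}
\end{cases}
$$

The two detections have the same averaged state at all times, yet their entanglement differs at leading order.

Now start every qubit in $(|1\rangle+|-1\rangle)/\sqrt2$, with homodyne detection. The Bernoulli graphs are almost surely connected for large $N$. By Theorem 2, the long-time entropy is asymptotic to $w_0(1-w_0)\log^2N/256$. For deterministic weights with the same graphon, Theorem 3 gives $O(\log N\log\log N)$.

## VI. Conclusions

For the exchange model under perfect homodyne detection, we have determined the long-time entanglement on the scale $\log^2N$, at every measurement strength. It is governed by the variance of the couplings across the cut, so it distinguishes two constructions with the same graphon limit.

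We have not determined the exact order when $v=0$, nor the long-time behavior under photon counting. Inefficient detection, feedback and more general interactions also remain open.
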